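\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sym}{\R^{3\times3}_{\mathrm{Sym}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sqc}{\mathrm{sqc}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bfseries NP-hardness of symmetric quasiconvex envelopes and limits of neural network relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In small-strain elasticity, the effective energy of a material with microstructure is the symmetric quasiconvex envelope of its energy density. Symmetric polyconvex neural networks approximate a lower bound for this envelope. We ask whether the envelope itself can be reached at comparable cost. We prove that in three dimensions it is NP-hard to approximate it at a single strain with inverse polynomial accuracy. This holds already for the classical multi-well energies in which all phases share one arbitrary, fixed elasticity tensor. We also prove, without any complexity-theoretic assumption, that monotone convex networks over a semidefinite cone of symmetric quasiconvex features require a cone of size $2^{\tau^{-c}}$ to reach accuracy $\tau$, whatever their depth and width. The proofs rest on a quantitative rigidity estimate for a microstructure of six plane waves. The estimate covers all displacement fields, including those that oscillate on arbitrarily many scales.
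\end{abstract}

\section{Introduction}

A solid with several stress-free strains can lower its energy by mixing them on a fine scale. In the geometrically linear theory, the resulting effective energy is the symmetric quasiconvex envelope $F^{\sqc}$ of the energy density $F$ \cite{Dac,Mul}. In the basic model, $F$ is the minimum of $N$ quadratic wells with equal elastic moduli. Kohn found the envelope for two wells \cite{Kohn}, and three wells are already much harder \cite{SW}. In general one computes a lamination upper bound and a polyconvex lower bound, which need not agree.

Gammer \cite{Gam} recently introduced symmetric polyconvex neural networks (SPCNNs) and proved that they approximate every symmetric polyconvex energy. They feed the strain and its cofactor into a monotone convex network, with the cofactor weights constrained to be negative semidefinite. The motivation is that direct computation of $F^{\sqc}$ is regarded as infeasible. To our knowledge, this infeasibility has not been proved. Since the strain has only six components, one could hope to add further symmetric quasiconvex features to an SPCNN and obtain the true relaxed energy at polynomial cost.

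Here, we show that this hope fails. Our main result, Thm.~\ref{main}, associates with every $n\times n$ matrix $A$ with entries in $[-1,1]$ a three-dimensional multi-well energy $F_A$ such that
\[
F_A^{\sqc}(0)=-\kappa_n\Bigl(\max_{\zeta,\zeta'\in\{\pm1\}^n}\zeta\cdot A\zeta'+O(1/n)\Bigr).
\]
The number of wells and $1/\kappa_n$ are polynomial in $n$, and only the depths of the wells depend on $A$. The maximum contains the maximum cut problem as a special case, so relaxation is NP-hard. We deduce two limits on neural networks. Extensions of SPCNNs by additional features need exponential size, unconditionally. Moreover, no efficiently verifiable symmetric quasiconvex architecture approximates all these envelopes at a polynomial rate, unless $\mathrm{NP}=\mathrm{coNP}$.

Section 2 fixes the setting, reviews related work and collects some tools. Section 3 constructs the energies and determines their envelopes at the origin. Section 4 contains the applications to algorithms and to neural networks.

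\section{Preliminaries}

We write $\T^3=\R^3/2\pi\Z^3$ and normalize Lebesgue measure so that $|\T^3|=1$. Integrals and norms $\|\cdot\|_p$ are taken over $\T^3$ unless stated otherwise. The symmetrized gradient of $u$ is $e(u)$, and $\alpha\odot\beta=\frac12(\alpha\otimes\beta+\beta\otimes\alpha)$. We fix a positive definite elasticity tensor $\mathbb{L}$ on $\Sym$, with rational entries whenever algorithms are discussed. Positive constants $c,C$ and those in $O(\cdot)$ depend at most on $\mathbb L$.

\subsection{Symmetric quasiconvexity, multi-well energies, and envelopes}

A continuous $F\colon\Sym\to\R$ is \emph{symmetric quasiconvex} if $\int F(\eps+e(u))\ge F(\eps)$ for all $\eps$ and all Lipschitz maps $u\colon\T^3\to\R^3$. Such a function is convex in every direction $\alpha\odot\beta$. If $F$ is continuous and bounded below, its largest symmetric quasiconvex minorant is
\begin{equation}\label{cell}
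F^{\sqc}(\eps)=\inf_u\int F(\eps+e(u)),
\end{equation}
see \cite{Dac,BKS}.

\begin{Definition}
An $N$-well energy is a function
\[
F(\eps)=\min_{1\le i\le N}\Bigl(\tfrac12\mathbb L(\eps-\eps_i):(\eps-\eps_i)+\gamma_i\Bigr)
\]
with wells $\eps_i\in\Sym$, $|\eps_i|\le1$, and depths $\gamma_i\in[-1,1]$.
\end{Definition}

By the characterization in \cite{BKS}, the symmetric polyconvex envelope of $F$ at the origin is the supremum of all $t$ such that $t+\sigma:\eps-X:\cof\eps\le F(\eps)$ for all $\eps$, for some $\sigma\in\Sym$ and some $X\succeq0$. For an $N$-well energy, this is a semidefinite program with $N+1$ blocks of size at most seven.

\subsection{Overview of the literature on computing envelopes}

Numerical relaxation usually relies on sequential lamination, for want of a general algorithm for the quasiconvex envelope \cite{AFO}. Polyconvex lower bounds can be computed by semidefinite programming \cite{FHKMW} or learned by networks \cite{Gam}. For certain energies that are convex in the Cauchy--Green tensor, a small semidefinite program even yields the quasiconvex envelope \cite{HKKS}. The hardness results known to us for related notions, such as convexity of quartics \cite{AOPT} and positivity of biquadratic forms \cite{LNQY}, require the number of variables to grow. They say nothing about the six strain components of elasticity.

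Šverák showed that three interacting plane waves can have less energy than any laminate \cite{Sve}. Conti, Dolzmann and Dondl \cite{CDD} recently carried this mechanism over to three-dimensional linear strains, using a quadratic form that is nonnegative on the matrices $\alpha\odot\beta$. See also \cite{Gam2} on the symmetric Morrey problem. We use both ideas. A counterexample needs only one good microstructure, whereas we need a matching lower bound for all microstructures.

Our quadratic form belongs to the tradition of nonnegative biquadratic forms with finitely many zeros, cf.~\cite{BS}. Our rigidity argument is related in spirit to Šverák's torus without rank-one connections, described in \cite{Mul}, and to linearity testing \cite{BLR}. The passage from convex relaxations to matrix factorizations in Section 4 follows \cite{Yan,GPT}, and the lower bound on such factorizations is due to Lee, Raghavendra and Steurer \cite{LRS}.

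\subsection{On cut norms and Fourier multipliers}

For $A\in[-1,1]^{n\times n}$ let
\[
\|A\|=\max_{\zeta,\zeta'\in\{\pm1\}^n}\zeta\cdot A\zeta'=\max_{\zeta,\zeta'\in[-1,1]^n}\zeta\cdot A\zeta'.
\]
Suppose that $A$ is the signed edge--vertex incidence matrix of a graph, padded with zeros. Then $\|A\|=\max_{\zeta'}\sum_{\{v,w\}}|\zeta'_v-\zeta'_w|$ is twice the size of a maximum cut, cf.~\cite{AN}. Computing this number is NP-hard \cite{GJS}.

We turn $A$ into a function of two angles. Divide $[0,\pi/2]$ into $n$ equal intervals and let $h_i$ be the tent function of height one on the $i$-th interval. Extend $h_i$ to an even function with $h_i(s+\pi)=-h_i(s)$. Put
\[
J(s,t)=\sum_{i,i'}A_{ii'}h_i(s)h_{i'}(t),\qquad G_\zeta=\sum_i\zeta_i\sign h_i .
\]
Then $J$ is even, $|J|\le1$, its Lipschitz constant is at most $Cn$, and its Fourier modes $(m,m')$ have both entries odd. The mean of $|h_i|$ is $1/(2n)$. Hence
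\begin{equation}\label{cut}
\frac1{4\pi^2}\int_{[0,2\pi]^2}J(s_0+s,t_0+t)G(s)G'(t)\,ds\,dt\le\frac{\|A\|}{4n^2}
\end{equation}
for all $s_0,t_0$ and all measurable $G,G'$ with values in $[-1,1]$. For $s_0=t_0=0$, $G=G_\zeta$ and $G'=G_{\zeta'}$, the left side equals $\zeta\cdot A\zeta'/(4n^2)$.

We also need a consequence of the Marcinkiewicz multiplier theorem \cite{Zyg}. Suppose that the indicator of $S\subset\Z$ has at most $b$ jumps in each dyadic block. Then, for $a\in\Z^3$,
\begin{equation}\label{marc}
\text{the Fourier projection onto }\{\xi:\xi\cdot a\in S\}\text{ has norm}\le C(1+b)\text{ on }L^{12}(\T^3).
\end{equation}
This follows from the theorem on the circle by applying it to $s\mapsto f(x+sa)$ and integrating in $x$. In particular, projections onto rational half-spaces are uniformly bounded.

\section{Multi-well energies that encode cuts}

The energy will favor strain fields made of six plane waves. Four of them are sinusoids with a common local wavelength, so that their values reveal the position within a period cell. The other two carry the sign vectors $\zeta$ and $\zeta'$. Compatibility keeps each sign essentially constant along a layer, and each layer of one family crosses layers of every type in the other. The depths of the wells reward these crossings according to $A$.

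\subsection{A quadratic form that selects six waves}

Let $\mathbf 1=(1,1,1)$. Put $a_j=b_j=e_j$ for $j=1,2,3$, put $a_4=b_4=-\mathbf1$, and let
\begin{align*}
a_5&=(4,1,-2),&a_6&=(-2,4,1),&a_7&=(1,-2,4),\\
b_5&=(-4,2,-1),&b_6&=(-1,-4,2),&b_7&=(2,-1,-4).
\end{align*}
Note that $a_1+\dots+a_4=0$ and that any three of these four vectors are independent.

Set $B_j=a_j\odot b_j$. For $B_4,\dots,B_7$, the vector $2(\eps_{23},\eps_{31},\eps_{12})$ equals $(2,2,2)$, $(-5,4,4)$, $(4,-5,4)$ and $(4,4,-5)$, respectively. Thus $B_1,\dots,B_6$ is a basis of $\Sym$. We identify $\eps=\sum_{j=1}^6z_jB_j$ with $z\in\R^6$. In these coordinates $B_7$ has $z_5=z_6=-1$. Define
\[
q(\eps)=9\bigl[(\eps_{12}-\eps_{13})^2+(\eps_{13}-\eps_{23})^2+(\eps_{23}-\eps_{12})^2\bigr]-27\tr\cof\eps+13\,\mathbf1\cdot(\cof\eps)\mathbf1 .
\]

\begin{Lemma}\label{form}
We have $q(\alpha\odot\beta)\ge0$ for all $\alpha,\beta\in\R^3$. Equality holds exactly when $\alpha\odot\beta$ is a multiple of one of $B_1,\dots,B_7$.
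\end{Lemma}

\begin{proof}
Let $\eps=\alpha\odot\beta$ and
\[
p^+=(\alpha_2\beta_3,\alpha_3\beta_1,\alpha_1\beta_2),\qquad p^-=-(\alpha_3\beta_2,\alpha_1\beta_3,\alpha_2\beta_1).
\]
Then $2(\eps_{23},\eps_{31},\eps_{12})=p^+-p^-$, and $\cof\eps=-\frac14d\otimes d$ with $d=\alpha\times\beta=p^++p^-$. Write $p_i^\pm=u_\pm+2r_\pm\cos(\psi_\pm+2\pi i/3)$ with $r_\pm\ge0$. Substitution gives
\[
q(\eps)=81(r_+^2+r_-^2)-9(u_++u_-)^2 .
\]
If $u_++u_-=0$, then $q\ge0$. Equality means $r_\pm=0$. In that case $d=0$, so $\eps$ has rank at most one, and its off-diagonal entries are equal. These matrices are the multiples of $B_1,\dots,B_4$.

Otherwise, rescale $\alpha$ so that $u_++u_-=3$, and suppose that $q\le0$, that is, $r_+^2+r_-^2\le1$. Since $p_1^+p_2^+p_3^++p_1^-p_2^-p_3^-=0$, we have
\[
0=\sum_\pm\bigl(u_\pm^3-3u_\pm r_\pm^2+2r_\pm^3\cos3\psi_\pm\bigr)\ge\sum_\pm\bigl(u_\pm^3-3u_\pm r_\pm^2-2r_\pm^3\bigr).
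\]
The right side is strictly concave in $(r_+^2,r_-^2)$. At the vertices $(0,0)$, $(1,0)$ and $(0,1)$ of the admissible triangle it takes the values
\[
u_+^3+u_-^3>0,\qquad(3u_+-5)^2,\qquad(3u_--5)^2 .
\]
Hence we are at one of the last two vertices, and $q=0$.

Replacing $(\alpha,\beta)$ by $(-\beta,\alpha)$ interchanges $p^+$ and $p^-$. We may therefore assume that $r_+=1$, $r_-=0$, $u_+=5/3$ and $\cos3\psi_+=-1$. Then $3p^+$ is a permutation of $(-1,8,8)$ and $3p^-=(4,4,4)$. These six nonzero entries determine the rank-one matrix $\alpha\otimes\beta$. The three possibilities are $3\alpha\otimes\beta=a_j\otimes b_j$ with $j=5,6,7$, and each of them does give $q=0$.
\end{proof}

For a small rational $\delta>0$ and $a\in\Z^3\setminus\{0\}$, let
\[
t_a(\xi)=\frac{\xi\cdot a}{|a|^2},\qquad\Gamma(a)=\{\xi:|\xi-t_a(\xi)a|_\infty<\delta\,t_a(\xi)\}.
\]
This cone is an intersection of six rational half-spaces. Let $\Gamma_j$ be the union of the cones $\pm\Gamma(a_j)$ and $\pm\Gamma(b_j)$, and let $\Pi_j$ be the Fourier projection onto $\Gamma_j$. By \eqref{marc}, the projections onto $\Gamma(a_j)$ and $\Gamma_j$ are bounded on $L^{12}$, uniformly in $\delta$.

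\begin{Lemma}\label{select}
There is an integer $\ell\ge1$ such that the following holds for small $\delta$. Let $K=\delta^{-\ell}$ and $Q=Kq+z_5z_6$. Then $Q(B_j)=0$ for $j\le6$, and the coordinates $z_j$ of any periodic strain field $e(u)\in L^2$ satisfy
\[
\int Q(e(u))+\delta\|e(u)\|_2^2\ge c\sum_{j=1}^6\|z_j-\Pi_jz_j\|_2^2 .
\]
\end{Lemma}

\begin{proof}
The first claim is immediate. The real and imaginary parts of the Fourier coefficient of $e(u)$ at $\xi$ have the form $\eps=\alpha\odot\xi$. By Parseval's identity, it suffices to show that
\begin{equation}\label{symbol}
Q(\eps)+\delta\ge c\sum_{j:\,\xi\notin\Gamma_j}z_j(\eps)^2\qquad\text{if }\eps=\alpha\odot\xi,\ |\eps|=1 .
\end{equation}
Let $\rho$ be the distance of $\eps$ from the seven lines $\R B_j$. By Lemma \ref{form}, $q$ and $\rho$ have the same zeros on the compact semialgebraic set of all such $\eps$. The {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR} gives $q\ge c\rho^{\ell_0}$ there, for some integer $\ell_0$. Take $\ell=3\ell_0+1$.

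If $\rho\ge\delta^3$, then $Q\ge1$. If $\eps$ is within $\delta^3$ of $\R B_7$, then $Q\ge z_5z_6\ge c$. In both cases \eqref{symbol} holds.

In the remaining case, $\eps$ is within $\delta^3$ of $\R B_i$ for some $i\le6$. Then $Q\ge-C\delta^3$ and $z_j=O(\delta^3)$ for $j\ne i$. Let $\pi$ be the orthogonal projection onto $\xi^\perp$. Since $\pi\eps\pi=0$, we have
\[
|\pi a_i|\,|\pi b_i|\le\sqrt2\,|\pi B_i\pi|\le C\delta^3 .
\]
One of the two factors is $O(\delta^{3/2})$. Hence $\xi\in\Gamma_i$, and \eqref{symbol} follows.
\end{proof}

\subsection{Construction of the energy}

From now on $n$ is sufficiently large, and
\[
\eta=n^{-20},\qquad\delta=\eta^{210},\qquad K=\delta^{-\ell},\qquad P=K^{10}.
\]
With all products taken over indices in $\{1,2,3,4\}$, let
\begin{align*}
f_0(z)&=\sum_{j=1}^4\Bigl(8\prod_{i\ne j}z_i^2-16z_1z_2z_3z_4+2z_j^2\Bigr),\\
f_1(z)&=2z_1^2-1+2\bigl(1-n^3|z_1|\bigr)_+ .
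\end{align*}
The term $f_0$ will lock the first four waves to each other. The term $f_1$ will ensure that exactly one wavelength is present at most points. For $\theta\in\T^3$ put $\mathcal J(\theta)=J(a_5\cdot\theta,a_6\cdot\theta)$ and
\[
\Psi(\theta,z)=\eta^{-72}Q(z)+\eta^{-2}f_0(z)+2f_1(z)-\mathcal J(\theta)z_5z_6 .
\]
On $\T^3\times[-1,1]^6$, both $|\Psi|$ and the Lipschitz constant of $\Psi$ are at most $CK^2$.

\begin{Definition}\label{energy}
For each of the $P^3$ points $\theta\in\T^3$ with coordinates in $(2\pi/P)\Z$ and each $j\le4$, fix $z_j\in[-1,1]\cap P^{-1}\Z$ with $|z_j-\cos(a_j\cdot\theta)|\le1/P$. Let $\mathcal W$ be the set of the $4P^3$ pairs $(\theta,z)$ obtained by also choosing $z_5,z_6\in\{\pm1\}$. Set
\[
W(\eps)=\min_{(\theta,z)\in\mathcal W}\Bigl(\tfrac P2\,\mathbb L(\eps-z):(\eps-z)+\Psi(\theta,z)\Bigr),\qquad F_A(\eps)=\frac{W(48\eps)}{48^2P},
\]
and $\kappa_n=(4\cdot48^2n^2P)^{-1}$.
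\end{Definition}

Since $\sum_{j\le6}|B_j|\le48$, the function $F_A$ is an $N$-well energy with $N=4P^3$. Its wells do not depend on $A$.

For $\zeta,\zeta'\in\{\pm1\}^n$, consider the field
\[
\eps_{\zeta,\zeta'}(x)=\sum_{j=1}^4\cos(a_j\cdot x)B_j+G_\zeta(a_5\cdot x)B_5+G_{\zeta'}(a_6\cdot x)B_6 .
\]
Each profile has mean zero, and $g'(a_j\cdot x)B_j$ is the strain of $g(a_j\cdot x)b_j$. Thus $\eps_{\zeta,\zeta'}$ is the strain of a periodic Lipschitz displacement.

\begin{Lemma}[Upper bound]\label{upper}
Almost everywhere, $W(\eps_{\zeta,\zeta'}(x))\le\Psi(x,\eps_{\zeta,\zeta'}(x))+n^{-3}$. Moreover,
\[
\int\bigl(\Psi(x,\eps_{\zeta,\zeta'}(x))+n^{-3}\bigr)\,dx=-\frac{\zeta\cdot A\zeta'}{4n^2}+\rho_n,
\]
where $\rho_n=O(n^{-3})$ does not depend on $A,\zeta,\zeta'$.
\end{Lemma}

\begin{proof}
For the first claim, take the grid point $\theta$ nearest to $x$ and the signs $z_5,z_6$ of $\eps_{\zeta,\zeta'}(x)$. The error is at most $CK^2/P$.

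The six waves have disjoint spectra, so $\int Q=0$ by Lemma \ref{select}. The product of any three of the functions $\cos^2(a_j\cdot x)$, $j\le4$, has mean $1/8$, and so does the product of all four cosines. Hence $\int f_0=0$. Finally, $\int f_1=O(n^{-3})$, and $(a_5\cdot x,a_6\cdot x)$ is uniformly distributed modulo $2\pi$.
\end{proof}

\subsection{Rigidity of microstructures with low energy}

Throughout this subsection, $u$ is a periodic Lipschitz displacement with $\int W(e(u))\le1$. We choose measurably a pair $(\theta(x),z(x))\in\mathcal W$ that attains the minimum in $W(e(u)(x))$. From now on $z$ denotes this bounded field. We have
\begin{equation}\label{budget}
\int\Psi(\theta,z)\le\int W(e(u))\le1 .
\end{equation}
We may replace $u(x)$ by $u(rx)/r$ and $(\theta,z)(x)$ by $(\theta,z)(rx)$ for a large integer $r$. We therefore assume that all nonzero frequencies of $z$ have length at least $10\eta^{-4}$.

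\begin{Lemma}\label{waves}
We have $\eta^{-72}\int Q(z)\ge-C\eta$, and $\|z_j-\Pi_jz_j\|_2\le C\eta^{35}$ for $j\le6$.
\end{Lemma}

\begin{proof}
Since $|\Psi|\le CK^2$, the definition of $W$ gives $\|e(u)-z\|_2\le CK^{-4}$. Replacing $e(u)$ by $z$ in Lemma \ref{select} changes both sides by $O(K^{-3})$. Thus
\[
\int Q(z)\ge c\sum_j\|z_j-\Pi_jz_j\|_2^2-C\delta .
\]
On the other hand, \eqref{budget} gives $\int Q(z)\le C\eta^{70}$.
\end{proof}

Next we split the first four waves into thin, separated frequency bands. For $\omega\in[0,1)$ and $k\in\Z$, let
\[
\lambda_k=\exp\bigl(\eta^5(k+\omega)\bigr),\qquad I_k=\bigl[\lambda_k,\ \lambda_k\exp(\eta^5-\eta^{75})\bigr].
\]
For $j\le4$, let $Z_{j,k}$ be twice the Fourier projection of $z_j$ onto $\{\xi\in\Gamma(a_j):t_{a_j}(\xi)\in I_k\}$. A given positive number lies outside $\bigcup_kI_k$ for a fraction $\eta^{70}$ of all $\omega$. By Parseval's identity and Lemma \ref{waves}, we can therefore fix $\omega$ and a finite set of indices $k$, all with $\lambda_k\ge\eta^{-4}$, such that
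\[
\tilde z_j:=\sum_k\operatorname{Re}Z_{j,k}\qquad\text{satisfies}\qquad\|z_j-\tilde z_j\|_2\le C\eta^{35}\quad(j\le4).
\]
All sums over $k$ refer to this finite set. By orthogonality,
\begin{equation}\label{bessel}
\sum_k\|Z_{j,k}\|_2^2=2\|\tilde z_j\|_2^2\le2\|z_j\|_2^2\le2 .
\end{equation}
For $j=5,6$ put $\tilde z_j=\Pi_jz_j$. By \eqref{marc}, $\|\tilde z_j\|_{12}\le C\eta^{-5}$ for all $j$. The inequality $\|f\|_6\le\|f\|_2^{1/5}\|f\|_{12}^{4/5}$ now gives
\begin{equation}\label{six}
\|z_j-\tilde z_j\|_6\le C\eta^3\qquad(j\le6).
\end{equation}
Write $Z_k=(Z_{1,k},\dots,Z_{4,k})$, and for $U\in\mathbb C^4$ set
\[
R(U)=\sum_{j=1}^4\Bigl|\overline{U_j}-\prod_{i\ne j}U_i\Bigr|^2 .
\]

\begin{Lemma}[Locking inequality]\label{lock}
We have $\int f_0(z)\ge\sum_k\int R(Z_k)-C\eta^3$. Consequently $\sum_k\int R(Z_k)\le C\eta^2$.
\end{Lemma}

\begin{proof}
Every frequency of $\tilde z_j$ has the form $t_ja_j+O(\delta|t_j|)$ with $|t_j|\in\bigcup_kI_k$. The relative gaps between the bands are of order $\eta^{75}$, which is much larger than $\delta$.

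Suppose that four such frequencies, one for each $j\le4$, sum to zero. Up to a factor, the only linear relation among $a_1,\dots,a_4$ is $\sum_ja_j=0$. Hence $|t_i-t_j|\le C\delta\max_l|t_l|$, so all $t_j$ have the same sign and belong to the same band. Therefore
\[
16\int\tilde z_1\tilde z_2\tilde z_3\tilde z_4=2\sum_k\operatorname{Re}\int Z_{1,k}Z_{2,k}Z_{3,k}Z_{4,k}.
\]

Now fix $j$ and expand $8\prod_{i\ne j}\tilde z_i$ into products of three factors $Z_{i,k_i}$ or $\overline{Z_{i,k_i}}$. Call a term diagonal if its three indices $k_i$ agree. The vectors $a_i$, $i\ne j$, are independent. Thus a frequency of a diagonal term with index $k$ determines each $t_i$ up to $O(\delta\lambda_k)$, and hence determines all three bands and signs. It follows that each diagonal term is orthogonal to every other term. For each $k$ there are eight diagonal terms, and they have the same modulus. This gives
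\[
8\int\prod_{i\ne j}\tilde z_i^2\ge\sum_k\int\Bigl|\prod_{i\ne j}Z_{i,k}\Bigr|^2 .
\]
Together with \eqref{bessel}, the last two displays show that $\int f_0(\tilde z)\ge\sum_k\int R(Z_k)$. Since $f_0$ has degree six, \eqref{six} yields the first claim. The second follows from \eqref{budget} and Lemma \ref{waves}.
\end{proof}

Let $\mathcal K=\{(e^{\ii a_j\cdot\varphi})_{j\le4}:\varphi\in\R^3\}$. This is the set of all $U\in\mathbb C^4$ with $|U_j|=1$ and $U_1U_2U_3U_4=1$.

\begin{Lemma}\label{torus}
For all $U\in\mathbb C^4$ we have $\dist(U,\mathcal K\cup\{0\})^2\le CR(U)$.
\end{Lemma}

\begin{proof}
If $R(U)=0$, then $|U_j|^2=U_1U_2U_3U_4$ for all $j$, so $U\in\mathcal K\cup\{0\}$. By compactness, it remains to consider $U$ near this set and large $U$.

Near zero, $R=|U|^2+O(|U|^4)$. Near $\mathcal K$, write $U_j=e^{\rho_j+\ii\psi_j}$ with $\sum_i\psi_i$ small. Then $R$ is comparable to
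\[
\sum_j\Bigl(2\rho_j-\sum_i\rho_i\Bigr)^2+\Bigl(\sum_i\psi_i\Bigr)^2=4|\rho|^2+\Bigl(\sum_i\psi_i\Bigr)^2,
\]
which controls the squared distance to $\mathcal K$.

For large $U$, order the moduli as $r_1\ge\dots\ge r_4$. If $r_2r_3r_4\le r_1/2$, then $R\ge r_1^2/4$. Otherwise $r_2r_3\ge(r_1/2)^{2/3}\ge2$, and $R\ge(2r_1-r_4)^2\ge r_1^2$.
\end{proof}

For each $k$, partition $\T^3$ into dyadic cubes $D$ with a common side length in $[\eta^{-4}/\lambda_k,\,2\eta^{-4}/\lambda_k)$. On such a cube, consider the amplitudes $Y_k=(e^{-\ii\lambda_ka_j\cdot x}Z_{j,k})_{j\le4}$. Let $y_D$ be a point of $\mathcal K\cup\{0\}$ nearest to the mean of $Y_k$ over $D$, and define $V_{j,k}=e^{\ii\lambda_ka_j\cdot x}(y_D)_j$ on $D$.

Call $D$ \emph{active} for $k$ if $y_D\ne0$. On an active cube we have $V_{j,k}=e^{\ii a_j\cdot\varphi}$, where
\begin{equation}\label{phase}
\varphi(x)=\lambda_kx+\text{const}.
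\end{equation}
Let $E_k$ be the union of the cubes that are active for $k$, and let $\nu=\sum_k1_{E_k}$. The function $\nu$ counts the wavelengths present at a point.

Any two dyadic cubes are nested or disjoint. Thus $E=\{\nu\ge1\}$ is the union of a disjoint family $\mathcal D$ of active cubes. For each $D\in\mathcal D$ we fix one $k$ for which it is active, and we define $\varphi$ on $E$ by \eqref{phase}.

\begin{Lemma}[The wells read the position]\label{position}
We have
\[
\int\bigl(2f_1(z)-\mathcal J(\theta)z_5z_6\bigr)\ge-\int_E\mathcal J(\varphi)z_5z_6-Cn^{-3}.
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: approximation in each band.} The frequencies of $Z_{j,k}$ are within $C\eta^5\lambda_k$ of $\lambda_ka_j$, so $\|\nabla Y_k\|_2\le C\eta^5\lambda_k\|Z_k\|_2$. Also $R(Y_k)=R(Z_k)$. Put $\Delta_k=Z_k-V_k$. Poincaré's inequality on each cube, Lemmas \ref{lock} and \ref{torus}, and \eqref{bessel} give
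\begin{equation}\label{close}
\sum_k\|\Delta_k\|_2^2\le C\sum_k\Bigl(\eta^2\|Z_k\|_2^2+\int R(Z_k)\Bigr)\le C\eta^2 .
\end{equation}
Since $\nu=\sum_k|V_{1,k}|^2$, it follows that
\begin{equation}\label{count}
\int\nu\le2\int z_1^2+C\eta .
\end{equation}

\emph{Step 2: summation over the bands.} Put $T_{j,k}=\prod_{i\ne j}Z_{i,k}$. In the basis $(a_i)_{i\ne j}$, every frequency of $\overline{Z_{j,k}}-T_{j,k}$ has its coordinates within $O(\delta\lambda_k)$ of $I_k$. These functions are therefore orthogonal for different $k$, and Lemma \ref{lock} gives
\[
\Bigl\|\sum_k(\overline{Z_{j,k}}-T_{j,k})\Bigr\|_2\le C\eta .
\]
We also have the pointwise bound
\[
|T_{j,k}-\overline{V_{j,k}}|\le C\bigl(1_{E_k}|\Delta_k|+|\Delta_k|^2+R(Z_k)\bigr).
\]
For $|\Delta_k|\le1$, this follows by expanding the product, because $\overline{V_{j,k}}=\prod_{i\ne j}V_{i,k}$ and $V_k=0$ outside $E_k$. For $|\Delta_k|>1$, it follows because the left side is at most $R(Z_k)^{1/2}+|\Delta_k|$.

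Sum this bound over $k$ and integrate. By the Cauchy--Schwarz inequality, \eqref{close} and \eqref{count}, the result is $O(\eta)$. With \eqref{six}, we conclude that
\begin{equation}\label{sum}
\Bigl\|z_j-\sum_k\operatorname{Re}V_{j,k}\Bigr\|_1\le C\eta\qquad(j\le4).
\end{equation}

\emph{Step 3: the cost of $\nu\ne1$.} By \eqref{sum}, $\int_{\{\nu=0\}}|z_1|\le C\eta$. Using \eqref{count}, we get
\begin{equation}\label{penalty}
\int f_1(z)\ge\int(\nu-1)+2|\{\nu=0\}|-Cn^3\eta\ge|\{\nu\ne1\}|-Cn^3\eta .
\end{equation}

\emph{Step 4: identification of the phase.} Put $\sigma=n^{-3}$. By \eqref{sum} and the choice of the wells,
\[
|\cos(a_j\cdot\theta)-\cos(a_j\cdot\varphi)|\le\sigma^5\qquad(j\le4)
\]
holds on $\{\nu=1\}$ outside a set of measure $C\eta\sigma^{-5}\le C\sigma$. We also discard the points where some $|\sin\varphi_i|$, or some $|\sin(\varphi_i+\varphi_{i'})|$ with $i\ne i'$, is less than $\sigma$. Each cube contains a full period of $\varphi$, so these points have measure at most $C\sigma$.

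At the remaining points, $\theta_i=\pm\varphi_i+O(\sigma^{5/2})$ modulo $2\pi$ for $i=1,2,3$. Suppose that the three signs do not agree. After relabeling, the inequality for $j=4$ then gives
\[
C\sigma^{5/2}\ge|\cos(-\varphi_1+\varphi_2+\varphi_3)-\cos(\varphi_1+\varphi_2+\varphi_3)|=2|\sin\varphi_1\sin(\varphi_2+\varphi_3)|\ge2\sigma^2,
\]
which is impossible for large $n$. Hence $\theta=\pm\varphi+O(\sigma^{5/2})$.

Since $\mathcal J$ is even and $Cn$-Lipschitz, we obtain $\int_{\{\nu=1\}}|\mathcal J(\theta)-\mathcal J(\varphi)|\le C\sigma$. Thus
\[
\int\mathcal J(\theta)z_5z_6\le\int_E\mathcal J(\varphi)z_5z_6+2|\{\nu\ne1\}|+C\sigma ,
\]
and \eqref{penalty} completes the proof.
\end{proof}

It remains to show that the last two waves cannot do better than a fixed choice of signs.

\begin{Lemma}[Consistency of the signs]\label{signs}
We have $\displaystyle\int_E\mathcal J(\varphi)z_5z_6\le\frac{\|A\|}{4n^2}+Cn^{-3}$.
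\end{Lemma}

\begin{proof}
\emph{Step 1: reduction to one Fourier mode.} Let $J_M$ be the two-dimensional Fejér mean of $J$ of order $M=n^5$. Then $\|J-J_M\|_\infty\le Cn(\log M)/M\le Cn^{-3}$. As an average of translates of $J$, the function $J_M$ satisfies \eqref{cut}. Its Fourier coefficients have modulus at most one, and they vanish unless $m,m'$ are odd and $|m|,|m'|\le M$.

Fix such $m,m'$ and fix $s,t\in[0,2\pi]$. Put $\mu=ma_5+m'a_6$. For $D\in\mathcal D$ with wave number $\lambda=\lambda_k$, put $v=sa_5/(21\lambda)$ and $v'=ta_6/(21\lambda)$, where $21=|a_5|^2=|a_6|^2$. We claim that
\begin{equation}\label{shift}
\sum_{D\in\mathcal D}\Bigl|\int_De^{\ii\mu\cdot\varphi(x)}\Bigl[z_5(x)z_6(x)-e^{\ii(ms+m't)}z_5(x+v)z_6(x+v')\Bigr]dx\Bigr|\le C\eta .
\end{equation}
Assume this for now. Multiply by the Fourier coefficients of $J_M$, sum over $m,m'$, and average over $s,t$. Up to an error $O(n^{-3}+M^2\eta)$, the integral in the lemma becomes the integral over $x\in E$ of the $(s,t)$-average of
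\[
J_M\bigl(a_5\cdot\varphi(x)+s,\ a_6\cdot\varphi(x)+t\bigr)\,z_5\Bigl(x+\frac{sa_5}{21\lambda}\Bigr)\,z_6\Bigl(x+\frac{ta_6}{21\lambda}\Bigr).
\]
For fixed $x$, this average is at most $\|A\|/(4n^2)$ by \eqref{cut}. So it suffices to prove \eqref{shift}.

\emph{Step 2: localization.} For $j=5,6$, regard $g_j=1_Dz_j$ as a function on $\R^3$. Fix a Schwartz function of integral one whose Fourier transform is supported in the unit ball. Let $\chi$ be the mollification of $1_D$ by this kernel at scale $\eta^{-2}/\lambda$. Then $\|1_D-\chi\|^2_{L^2(\R^3)}\le C\eta^2|D|$, and $\chi$ is bounded and decays rapidly on the scale of $D$. With the Hardy--Littlewood maximal operator $\mathcal M$, we obtain
\[
e_D^2:=\sum_{j=5,6}\|g_j-\chi\tilde z_j\|_{L^2(\R^3)}^2\le C\eta^2|D|+C\sum_{j=5,6}\int_D\mathcal M\bigl(|z_j-\tilde z_j|^2\bigr).
\]
The cubes in $\mathcal D$ are disjoint and $\mathcal M$ is bounded on $L^2(\T^3)$. Hence \eqref{six} gives $\sum_De_D^2\le C\eta^2$.

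The Fourier transform of $\chi\tilde z_j$ is supported in the closed $\eta^2\lambda$-neighborhood $\Omega_j$ of $\Gamma_j$. Thus $\hat g_j$ has $L^2$-norm at most $Ce_D$ outside $\Omega_j$.

\emph{Step 3: resonant frequencies.} Let $\xi\in\Omega_5$ and $\xi'\in\Omega_6$ satisfy $\xi+\xi'=-\lambda\mu$. Write
\[
\xi=rd+O(\delta|r|+\eta^2\lambda),\qquad\xi'=r'd'+O(\delta|r'|+\eta^2\lambda),
\]
with $d\in\{a_5,b_5\}$ and $d'\in\{a_6,b_6\}$. Since $d$ and $d'$ are independent, $|r|+|r'|\le CM\lambda$. Both errors are therefore $O(\eta^2\lambda)$. It follows that the integer $\det(\mu,d,d')$ is $O(\eta^2)$, so it vanishes. However,
\[
\det(\mu,a_5,b_6)=-27m',\quad\det(\mu,b_5,a_6)=54m,\quad\det(\mu,b_5,b_6)=27(2m'-m)
\]
are nonzero for odd $m,m'$. Hence $(d,d')=(a_5,a_6)$, and
\[
\xi=-\lambda ma_5+O(\eta^2\lambda),\qquad\xi'=-\lambda m'a_6+O(\eta^2\lambda).
\]
In particular, $ms+m't+\xi\cdot v+\xi'\cdot v'=O(\eta^2)$.

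\emph{Step 4: conclusion.} In the summand of \eqref{shift}, replace $z_j$ by $g_j$ and integrate over $\R^3$, with $\varphi$ extended affinely. Since $|v|,|v'|\le C/\lambda$, this costs at most $C\eta^4|D|$. By Plancherel's theorem, the resulting integral is bounded by
\[
C\int_{\R^3}|\hat g_5(\xi)|\,|\hat g_6(\xi')|\,\bigl|1-e^{\ii(ms+m't+\xi\cdot v+\xi'\cdot v')}\bigr|\,d\xi,\qquad\xi'=-\lambda\mu-\xi .
\]
By Steps 2 and 3, this is at most $C\eta^2|D|+Ce_D|D|^{1/2}$. Summing over $D$ and applying the Cauchy--Schwarz inequality proves \eqref{shift}.
\end{proof}

\subsection{The value of the envelope}

\begin{Theorem}[Relaxation computes the cut norm]\label{main}
For all sufficiently large $n$ and all $A\in[-1,1]^{n\times n}$, the energy $F_A$ of Def.~\ref{energy} satisfies
\[
\bigl|F_A^{\sqc}(0)+\kappa_n\|A\|\bigr|\le\frac{C\kappa_n}{n}.
\]
The number of wells and $1/\kappa_n$ are polynomial in $n$, and the wells do not depend on $A$. If $A$ has entries in $\{-1,0,1\}$, the wells and depths are rational and can be computed in time polynomial in $n$.
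\end{Theorem}

\begin{proof}
Lemma \ref{upper} and \eqref{cell} give $W^{\sqc}(0)\le-\|A\|/(4n^2)+Cn^{-3}$. For the converse, it suffices to consider $u$ with $\int W(e(u))\le1$. By Lemmas \ref{waves} and \ref{lock}, the first two terms of $\Psi$ contribute at least $-C\eta$ to the left side of \eqref{budget}. By Lemmas \ref{position} and \ref{signs}, the last two contribute at least $-\|A\|/(4n^2)-Cn^{-3}$. Dividing by $48^2P$ proves the estimate. The remaining claims follow from Def.~\ref{energy}, since $P$ is a fixed power of $n$.
\end{proof}

\section{Applications to algorithms and neural networks}

\subsection{Complexity of symmetric quasiconvexification}

\begin{Theorem}[NP-hardness of relaxation]\label{np}
For every fixed rational, positive definite elasticity tensor, the following problem is NP-hard. Given an $N$-well energy $F$ on $\Sym$ with rational data, and an integer $1/\tau$ written in unary, compute $F^{\sqc}(0)$ with error at most $\tau$.
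\end{Theorem}

\begin{proof}
Let $A$ be the signed incidence matrix of a graph, padded so that the error in Thm.~\ref{main} is at most $\kappa_n/4$. Take $\tau=\kappa_n/4$. An approximation of $F_A^{\sqc}(0)$ then determines $\|A\|$ up to $1/2$. Since $\|A\|$ is twice the size of a maximum cut, that size is determined exactly.
\end{proof}

Thus, unless $\mathrm P=\mathrm{NP}$, no algorithm runs in time polynomial in the input length and $1/\tau$. By \eqref{cell}, the same holds for the ordinary quasiconvex envelope on $\R^{3\times3}$.

\subsection{SPCNNs with additional features}

We now allow the cofactor in an SPCNN to be replaced by arbitrary features, with arbitrary semidefinite constraints on their weights.

\begin{Definition}
A feature cone of size $s$ consists of a subspace $\mathcal V\subset\R^{s\times s}_{\mathrm{Sym}}$ and a linear map $X\mapsto\Phi_X$ from $\mathcal V$ to the continuous functions on $\Sym$, such that $\Phi_X$ is symmetric quasiconvex whenever $X\succeq0$.

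A network over this cone is a finite feedforward network with convex, non-decreasing activations of any number of arguments. Each preactivation is the sum of an affine function of $\eps$, a term $\Phi_X(\eps)$ with $0\preceq X\in\mathcal V$, and a nonnegative combination of earlier neurons.
\end{Definition}

The outputs are symmetric quasiconvex by Jensen's inequality. The SPCNNs of \cite{Gam} correspond to $s=3$ and $\Phi_X(\eps)=-X:\cof\eps$. Any list of $s$ symmetric quasiconvex features with nonnegative weights is covered by taking $\mathcal V$ to be the diagonal matrices.

The \emph{psd rank} of a matrix $H$ is the least $r$ for which $H_{ab}=X_a:Y_b$ with positive semidefinite $r\times r$ matrices $X_a,Y_b$. It is subadditive. A \emph{pseudo-density of degree $d$} is a function $p$ on $\{0,1\}^m$ with $\mathbb Ep=1$ and $\mathbb E[pg^2]\ge0$ for all polynomials $g$ of degree at most $d/2$. Here $\mathbb E$ is the uniform average.

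\begin{Theorem}[{\cite[Thms.~3.8 and 5.3]{LRS}}]\label{lrs}
\begin{enumerate}
\item[(i)] Let $f\colon\{0,1\}^m\to[0,1]$, $0<\epsilon\le1$ and $n\ge2m$. Suppose that $\mathbb E[pf]<-\epsilon$ for a pseudo-density $p$ of degree $d$. Then the matrix $(f(y|_S))_{S,y}$, indexed by the $m$-element sets $S\subset\{1,\dots,n\}$ and by $y\in\{0,1\}^n$, has psd rank at least
\[
\Bigl(\frac{c\,\epsilon n}{dm^2\|p\|_\infty\log n}\Bigr)^{d/4}\Bigl(\frac{\epsilon}{\|p\|_\infty}\Bigr)^{3/2}\sqrt{\mathbb Ef}.
\]
\item[(ii)] For odd $m\ge3$, there is a pseudo-density $p$ of degree $m$ with $\|p\|_\infty\le m^{3/2}$ and $\mathbb E[p(y)(\sum_iy_i-m/2)^2]=0$.
\end{enumerate}
\end{Theorem}

Apply this with $n=m^7$, $\epsilon=1/(9m^2)$ and $f(y)=m^{-2}[(\sum_iy_i-m/2)^2-1/8]$. After the substitution $\zeta_i=2y_i-1$, we find that for large odd $m$ the matrix
\begin{equation}\label{rank}
H_{S,\zeta}=\Bigl(\sum_{i\in S}\zeta_i\Bigr)^2-\frac12\qquad\text{has psd rank at least }2^m .
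\end{equation}

\begin{Theorem}[Exponential size of feature cones]\label{features}
There is $c>0$ such that for every sufficiently small $\tau>0$ there are $N\le1/\tau$ wells with the following property. Fix a feature cone of size $s$. Suppose that, for every choice of depths, some network over this cone approximates $F^{\sqc}$ on $\{|\eps|\le1\}$ with error at most $\tau$. Then $s\ge2^{\tau^{-c}}$.
\end{Theorem}

\begin{proof}
Let $m$ be the largest odd integer for which $n=m^7$ satisfies $\tau\le\kappa_n/n$ and $4P^3\le1/\tau$. Then $m\ge\tau^{-c}$. We take the wells of Def.~\ref{energy} and work in the units of $W$. In these units, the networks approximate $W^{\sqc}$ on $\{|\eps|\le48\}$ with error at most $n^{-3}$.

For $|S|=m$, let $A_S$ have the entries $\delta_{ii'}-1/m$ for $i,i'\in S$, and zero otherwise. This matrix is positive semidefinite and $m$ is odd. Hence $\|A_S\|=\max_\zeta\zeta\cdot A_S\zeta=m-1/m$, and
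\[
\|A_S\|-\zeta\cdot A_S\zeta=\frac{H_{S,\zeta}-1/2}{m}.
\]
Let $W_S$ and $\Psi_S$ be the associated functions, and let $\mathcal F_S$ be the approximating network.

The activations have nonnegative subgradients. By induction over the neurons, $\mathcal F_S$ therefore has a minorant
\[
g_S(\eps)=\mathcal F_S(0)+\sigma_S:\eps+\Phi_{X_S}(\eps)-\Phi_{X_S}(0),\qquad0\preceq X_S\in\mathcal V .
\]
In particular $g_S\le W_S+n^{-3}$ on $\{|\eps|\le48\}$. Define
\begin{align*}
H'_{S,\zeta}&=\int\bigl[\Psi_S(x,\eps_{\zeta,\zeta}(x))+2n^{-3}-g_S(\eps_{\zeta,\zeta}(x))\bigr]dx,\\
H''_{S,\zeta}&=\int\Phi_{X_S}(\eps_{\zeta,\zeta})-\Phi_{X_S}(0).
\end{align*}
By Lemma \ref{upper} and Thm.~\ref{main},
\[
H'_{S,\zeta}+H''_{S,\zeta}=\frac{H_{S,\zeta}-1/2}{4n^2m}+O(n^{-3}),
\]
where the error does not depend on $\zeta$. For large $m$, it follows that $H/(4n^2m)$ is the sum of $H'$, $H''$ and a nonnegative matrix with constant rows.

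The integrand of $H'$ is nonnegative by Lemma \ref{upper}. On the set where $h_i(a_5\cdot x)h_{i'}(a_6\cdot x)\ne0$, it depends on $\zeta$ only through $(\zeta_i,\zeta_{i'})$. These $n^2$ sets partition $\T^3$ up to a null set. Hence $H'$ is a sum of $4n^2$ nonnegative matrices of rank at most one.

To treat $H''$, restrict all positive semidefinite matrices in $\mathcal V$ to the sum of their ranges. Their span then contains a positive definite matrix. The functional $X\mapsto\int\Phi_X(\eps_{\zeta,\zeta})-\Phi_X(0)$ is nonnegative for $X\succeq0$, by symmetric quasiconvexity. By Krein's extension theorem, on this span it has the form $X\mapsto X:Y_\zeta$ with $Y_\zeta\succeq0$. So $H''$ has psd rank at most $s$.

Now \eqref{rank} gives $s+4n^2+1\ge2^m$. This proves the theorem after decreasing $c$.
\end{proof}

\subsection{General symmetric quasiconvex architectures}

Finally, we drop all assumptions on the form of the network. A \emph{verifiable architecture} is a set of admissible parameter strings $\Theta$ that belongs to NP, together with symmetric quasiconvex functions $\mathcal F(\cdot,\Theta)$. We require that $\mathcal F(\eps,\Theta)$ can be evaluated at rational $\eps$ with error $\tau$, in time polynomial in $1/\tau$ and in the lengths of $\eps$ and $\Theta$. No bound is imposed on the training time.

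\begin{Theorem}\label{conp}
Suppose that a verifiable architecture approximates the envelope of every $N$-well energy on $\{|\eps|\le1\}$ with any error $\tau\in(0,1)$, using parameter strings of length polynomial in $N/\tau$. Then $\mathrm{NP}=\mathrm{coNP}$.
\end{Theorem}

\begin{proof}
We give a short certificate for the coNP-complete statement that a graph has no cut of size greater than $k$. Let $A$ be its signed incidence matrix, so that the statement reads $\|A\|\le2k$. Put $\tau=\kappa_n/8$. Pad $A$ so that the errors in Thm.~\ref{main} and Lemma \ref{upper} are at most $\tau$ in the units of $F_A$. Divide the parallelepiped $\{|z_j|\le1/48\}$ into polynomially many grid cells, on each of which $F_A$ oscillates by at most $\tau$.

The certificate is a string $\Theta$ together with a proof of its admissibility. The verifier evaluates $\mathcal F=\mathcal F(\cdot,\Theta)$ with error $\tau$. It accepts if the computed value at the origin is at least $-2k\kappa_n-3\tau$, and the computed value at every grid point is at most $F_A+2\tau$.

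If $\|A\|\le2k$, every $\tau$-approximation of $F_A^{\sqc}$ is accepted. Conversely, suppose that $\Theta$ is accepted. The function $\mathcal F$ is convex in each direction $B_j$, so its maximum on a cell is attained at a vertex. Hence $\mathcal F\le F_A+4\tau$ on the parallelepiped. For optimal $\zeta,\zeta'$, Lemma \ref{upper} gives
\[
-2k\kappa_n-4\tau\le\mathcal F(0)\le\int\mathcal F(\eps_{\zeta,\zeta'}/48)\le-\kappa_n\|A\|+5\tau .
\]
Thus $\|A\|\le2k+9/8$. Since $\|A\|$ is an even integer, $\|A\|\le2k$.
\end{proof}

\begin{Remark}
These are worst-case results, and the exponents in the construction are very large. They do not exclude efficient methods for a fixed number of wells or for isotropic energies. Lemma \ref{form} uses three space dimensions, and we make no claim about the planar case.
\end{Remark}

\end{document}
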